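# How Many Link Statistics Does Anypath Routing Need? A Tight Trade-off for DSEE with Fixed Counters and Correlated Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Anypath routing based on the Deterministic Sequencing of Exploration and Exploitation (DSEE) learns a network from the receptions of dummy packets. A node with $d$ neighbors must estimate $d$ quantities if its links are independent, whereas arbitrarily correlated links have $2^d-1$ parameters. This paper determines what is achievable between these extremes. We consider DSEE policies in which each node keeps $m$ additive integer counters of its dummy-packet receptions. The counters are fixed deterministically in advance, and routing decisions use the observations only through the current counter values. In directed networks with arbitrarily correlated links, and for every $m\ge d$, the best worst-case ratio of long-run cost to optimal cost is
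$$\Theta\!\left(1+\frac{d}{\log^2(2m/d)}\right).$$
Thus a constant number of counters per link improves on ordinary link estimation by at most a constant factor. Sublinear regret on every network requires $2^d-1$ counters. The main step is a rank lower bound for set disjointness that remains tight at nearly linear rank, where the usual bounds are vacuous. It combines a shattering lemma for disjoint pairs with Pisier's covering theorem.

**Index Terms:** Opportunistic routing, Shortest Anypath routing, link correlation, DSEE, lower bounds, approximate rank.

## I. Introduction

A wireless broadcast may reach several neighbors, and anypath routing lets the best of them carry the packet onward [1]. The benefit depends on how the receptions are related. Neighbors that fail together are no more reliable than a single neighbor, while neighbors that succeed at different times can be far more reliable. Such correlations have been measured in real networks [2], [3].

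Nourzad and Krishnamachari [4] combine Shortest Anypath routing with DSEE [5] to learn unknown links. For $N$ nodes, maximum degree $d=N_{max}$ and horizon $T$, they state a regret bound of $O(N^22^d\log^2T)$ in general and $O(N^2d\log^2T)$ for independent links. They attribute the difference to the number of random variables that a node must observe. This suggests an improvement: keep the architecture, but track a few well-chosen statistics per link to capture the correlations that matter.

We determine, up to constant factors, how far this improvement can go. A statistic may be any fixed integer-valued function of the reception set, summed over dummy packets. We measure performance by *stretch*, the worst-case ratio of long-run cost per packet to the cost of the shortest anypath. With $K\ge1$ such counters per link, the optimal stretch is $\Theta(1+d/\log^2(2K))$. Per-link delivery counts already achieve stretch $d$. Improving on this by a large factor $b\le d/10$ takes $2^{\Theta(\sqrt b)}$ counters *per link*, and hyperlink delivery counts suffice.

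The lower bound permits unlimited computation and randomized routing. It does not cover policies that log individual receptions, choose their statistics randomly or adaptively, or learn from data packets. The algorithm in [4] also updates its estimates from data packets, although its regret analysis counts only exploration samples.

Section II discusses earlier work and Section III gives the model. Section IV describes a policy that makes optimal use of any given counters. Section V proves the trade-off, and Section VI concludes.

## II. Related Works

Tehrani, Zhao and Javidi [6] obtain logarithmic regret for opportunistic routing under an unknown broadcast model. Huang, Xu and Pan [7] do so with Thompson sampling. Like [4], these works ask how quickly routes can be learned. We ask how many statistics must be retained, even when samples are plentiful. Srinivasan et al. [2] introduce a pairwise measure of link correlation, and Basalamah et al. [3] use correlation to select forwarders.

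Recovering the probability of a union from limited information is the approximate inclusion–exclusion problem of Linial and Nisan [8]. A recent paper [9] settles its adaptive query version. For $d$ sets in a large universe and approximation factor $\alpha\ge2$, the logarithm of the number of queries has order $\log d+\sqrt{d/\alpha}$. Chierichetti et al. [10] study the number of bits needed to sketch all union probabilities. In our problem the statistics are arbitrary, but one fixed family must serve every forwarding set.

The closest mathematical work concerns the approximate rank of set disjointness. The trace-norm methods of Razborov [11] and Sherstov [12] yield rank lower bounds of the form $2^{\Omega(\sqrt{d/\alpha})}$, up to factors polynomial in $1/\alpha$, for approximations with gap $1/\alpha$. Running the protocol of Aaronson and Ambainis [13] on blocks yields an upper bound of $d\,2^{O(\sqrt{d/\alpha})}$. When $d/\alpha=o(\log^2d)$, these lower bounds fall below the trivial bound $d$. They therefore leave open whether $2d$ counters could reduce the stretch by a factor of order $\log^2d$. We prove that the factor $d$ in the upper bound is necessary. To our knowledge, no superlinear rank lower bound was known in this range.

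Our shattering lemma combines Pajor's induction for the Sauer–Shelah lemma [14] with the recursion of Kaibel and Weltge [15]. We use it together with Pisier's refinement [16] of Milman's ellipsoid theorem. The matching construction uses known ideas, namely low-weight approximations of OR [17] and sampling of monomials [18].

## III. Background

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and $\log$ has base 2.

### A. Anypath Routing with Correlated Links

A network is a known directed graph on nodes $1,\dots,N$, with source $1$ and destination $N$, together with unknown reception laws. Each node $n\ne N$ has at most $d$ out-neighbors, numbered by elements of $[d]$. Its broadcast is received by a random set $S$ of these neighbors with an arbitrary law $P_n$. Different transmissions are independent. Every node is assumed to reach the destination through links of positive delivery probability.

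Let $h_J(S)=\mathbf 1\{S\cap J\ne\emptyset\}$. The *hyperlink delivery ratio* is $p_{nJ}=\mathbb E_{P_n}h_J$. When $J$ is an arbitrary set of nodes, we use its intersection with the neighbors of $n$.

A *forwarding rule* specifies, for every $n$ and $S$, a possibly random next holder of the packet in $S\cup\{n\}$. Its cost is the expected number of transmissions from source to destination. The least cost is denoted $D^*$.

### B. DSEE with Counters

A *counter* is a function $\phi:2^{[d]}\to\mathbb Z$. Its value at a node is the sum of $\phi(S)$ over that node's dummy packets. For example, $h_{\{j\}}$ counts deliveries on one link, and $h_J$ counts deliveries on a hyperlink.

Fix a family $\Phi=(\phi_1,\dots,\phi_m)$, used by every node. A *$\Phi$-policy* has a deterministic set $\mathcal I$ of exploration slots. The number $k_T=|\mathcal I\cap[1,T]|$ must satisfy $k_T\to\infty$ and $k_T=o(T)$.

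- In an exploration slot, every node other than $N$ broadcasts one dummy packet and updates its counters.
- In any other slot $t$, a controller chooses a forwarding rule as a possibly random function of $t$, the graph, and the current counter values of all nodes. One packet is then routed, using $c_t$ transmissions.

The regret is
$$\mathcal R_T=(N-1)k_T+\sum_{t\le T,\ t\notin\mathcal I}(\mathbb E c_t-D^*).$$
The *stretch* of the policy is
$$1+\sup_{\text{networks}}\ \limsup_{T\to\infty}\frac{\mathcal R_T}{TD^*}.$$
Let $\alpha^*(d,m)$ be the infimum of the stretch over all families $\Phi$ of $m$ counters and all $\Phi$-policies.

### C. Factorization and Covering

The factorization norm $\gamma_2(G)$ of a real matrix is the minimum of $\max_J\|x_J\|_2\cdot\max_S\|y_S\|_2$ over all representations $G[J,S]=\langle x_J,y_S\rangle$. It is a norm, and it does not increase on passing to a submatrix. The polar of a convex body $B$ is $B^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in B\}$.

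*Lemma 1* (**Pisier's covering theorem** [16]). There is an absolute constant $C_0\ge1$ with the following property. Every origin-symmetric convex body in $\mathbb R^r$ has an invertible linear image $B$ such that, for every $R\ge1$, each of $B$ and $B^\circ$ can be covered by at most $\exp(C_0r/R)$ Euclidean balls of radius $R$.

## IV. Counter-Based Anypath Routing

Let $V$ be the real span of $\phi_1,\dots,\phi_m$ and the constant function $1$. The controller can compute the empirical mean of any function in $V$ at any node.

Define the *distortion* $\rho(\Phi)$ as the least $\alpha\ge1$ such that every $J\subseteq[d]$ has a function $g_J\in V$ with
$$h_J/\alpha\le g_J\le h_J\quad\text{pointwise}.\tag{1}$$
If some $\alpha$ works, the least one exists by compactness. Otherwise set $\rho(\Phi)=\infty$.

When $\rho(\Phi)$ is finite, fix functions $g_J$ satisfying (1) with $\alpha=\rho(\Phi)$. Let $\hat p_{nJ}\ge0$ be the empirical mean of $g_J$ at node $n$. These estimates need not be monotone in $J$. We therefore use a continuous form of the Shortest Anypath First algorithm of [1].

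**Algorithm 1: Counter-Based Anypath Routing.** In slot $t$:

1. If $k_{t-1}<\ln^2(t+1)$, explore and proceed to the next slot.
2. Otherwise set $A=\{N\}$ and $\hat D_N=0$, give every other node charge zero, and start a clock $x$ at zero.
3. As $x$ increases, each $n\notin A$ gains charge at rate $\hat p_{nA}$. When its charge reaches $1$, it joins $A$ with label $\hat D_n=x$.
4. If all nodes join $A$, forward from $n$ to a member of $S\cup\{n\}$ with the smallest label. Break ties in favor of $n$, then by index.
5. If some node never joins $A$, forward to a uniformly random receiver, retransmitting when there is none.

## V. Performance Analysis

*Theorem 1* (**Counters versus stretch**). For the policies of Section III-B, the following hold.

(a) If $m<d$, then $\alpha^*(d,m)=\infty$.

(b) If $m\ge d$, then, with absolute implied constants,
$$\alpha^*(d,m)=\Theta\!\left(1+\frac d{\log^2(2m/d)}\right).$$
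The upper bound is attained by hyperlink counters.

(c) Some policy with $m$ counters has $\mathcal R_T=o(T)$ on every network if and only if $m\ge2^d-1$.

The lower bound in (b) rests on the following statement about matrices.

*Theorem 2* (**Rank bound**). Let $G$ have rows and columns indexed by the subsets of $[d]$, entries in $[0,1]$, and rank at most $Kd$, where $K\ge1$. Suppose that every entry with $|J\cap S|=1$ exceeds every entry with $J\cap S=\emptyset$ by at least $1/\alpha>0$. Then, for an absolute constant $c>0$,
$$\alpha\ge\frac{cd}{\log^2(2K)}.$$

Subsection A reduces routing to distortion, and Subsections B and C prove Theorem 2. Subsection D constructs the counters, and Subsection E combines these results.

### A. Stretch Equals Distortion

*Lemma 2.* For every $\Phi$, the least stretch of a $\Phi$-policy is $\rho=\rho(\Phi)$. If $\rho<\infty$, then for every $\delta\in(0,1)$, Algorithm 1 satisfies
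$$\mathcal R_T\le\left(\rho\,\frac{1+\delta}{1-\delta}-1\right)D^*T+N\ln^2(T+1)+O(1),\tag{2}$$
where the last term may depend on the network and $\delta$, but not on $T$.

*Proof of the upper bound.* Algorithm 1 can produce only finitely many forwarding rules, and each has finite cost. Indeed, the rule in step 5 uses every link of positive probability. Under the rule in step 4, every node other than $N$ has been observed to reach a node of smaller label.

Consider the event that every empirical hyperlink delivery ratio lies between $1-\delta$ and $1+\delta$ times its true value. Let $p_0$ be the smallest positive link probability. By the Chernoff bound, this event fails in exploitation slot $t$ with probability at most $N2^{d+1}\exp(-\delta^2p_0k_t/3)$. These probabilities are summable, so failures contribute $O(1)$ to the regret.

On this event, (1) gives
$$(1-\delta)p_{nJ}/\rho\le\hat p_{nJ}\le(1+\delta)p_{nJ}.$$
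In particular, all nodes join $A$. Put $A(x)=\{j:\hat D_j\le x\}$. For $n\ne N$, step 3 gives $\int_0^{\hat D_n}\hat p_{nA(x)}\,dx=1$. Hence
$$\mathbb E\Big[\hat D_n-\min_{j\in S\cup\{n\}}\hat D_j\Big]=\int_0^{\hat D_n}p_{nA(x)}\,dx\in\left[\frac1{1+\delta},\frac\rho{1-\delta}\right].$$

Under our rule, each transmission thus lowers the holder's label by at least $1/(1+\delta)$ in expectation. Under any rule, it lowers the label by at most $\rho/(1-\delta)$ in expectation. By optional stopping, our cost is at most $(1+\delta)\hat D_1$, and $\hat D_1\le\rho D^*/(1-\delta)$. Adding the exploration cost proves (2). The algorithm does not depend on $\delta$, so its stretch is at most $\rho$.

*Proof of the lower bound.* Stretch is always at least $1$, so we may fix $\alpha$ with $1\le\alpha<\rho$.

*Step 1: two laws with the same counter means.* For some nonempty $J$, the compact convex set of functions satisfying (1) is disjoint from $V$. There is therefore a vector $v\perp V$ with $\langle v,g\rangle>0$ throughout that set. Since $1\in V$, we can scale $v$ so that $v=P-Q$ for probability laws $P,Q$ with disjoint supports. Taking $g=h_J/\alpha$ on the support of $P$ and $g=h_J$ elsewhere gives
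$$\mathbb E_Ph_J>\alpha\,\mathbb E_Qh_J.$$

Mix both laws with the same small amount of the uniform law, so that they have full support and the inequality persists. Then mix both with the same amount of the point mass at $\emptyset$, making both sides as small as desired. The new difference, still denoted $v=P-Q$, remains orthogonal to $V$.

We can now choose numbers $p>\alpha q>0$, with $p$ as small as desired, and a neighborhood $\mathcal U$ of $Q$ with the following property. For every $Q'\in\mathcal U$, both $Q'$ and $Q'+v$ are laws of full support, and
$$\mathbb E_{Q'}h_J\le q,\qquad \mathbb E_{Q'+v}h_J\ge p.$$
Let $\omega$ be a continuous probability density, relative to the uniform distribution on the simplex of laws, with compact support in $\mathcal U$. Extend it by zero outside the simplex.

*Step 2: the network.* A binary tree of perfect links leads from the source to $2^\ell$ *hubs*. Every hub has the same $d$ *relays* as its neighbors. Relay $j$ has one link, to the destination. Its delivery probability is $1$ if $j\in J$ and $q$ otherwise.

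Under prior $0$, the hub laws are drawn independently from $\omega$. Under prior $i\in[2^\ell]$, they are drawn in the same way and $v$ is then added to the law of hub $i$.

Every network drawn from prior $i$ has $D^*\le\ell+1+1/p$. A packet that does not enter hub $i$ needs at least $1/q$ transmissions in expectation. This is because a transmission by another hub, or by a relay outside $J$, reaches $J$ or the destination with probability at most $q$.

*Step 3: the counters cannot distinguish the priors.* Let $X$ and $X'$ be the histograms of $k$ reception sets at hub $i$ under priors $0$ and $i$. Let $M_k$ be the number of possible histograms.

If the law were uniform on the simplex, every histogram $x$ would have probability $1/M_k$, with posterior Dirichlet$(x+\mathbf 1)$. This posterior concentrates at $x/k$, uniformly in $x$. Reweighting by the uniformly continuous densities gives, uniformly in $x$,
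$$\Pr(X=x)=\frac{\omega(x/k)+o(1)}{M_k},\qquad \Pr(X'=x)=\frac{\omega(x/k-v)+o(1)}{M_k}.$$

The counters are integer-valued, so $V^\perp$ has an integer basis. Hence there are integer vectors $v_k\in V^\perp$ with $v_k-kv$ bounded. The last display shows that the total variation distance between $X+v_k$ and $X'$ tends to zero. But $X+v_k$ and $X$ give the same counter values. The other nodes are independent of hub $i$ and have the same distribution under both priors. So the total variation distance between the controller's observations under priors $0$ and $i$ tends to zero.

*Step 4: the cost.* Let $\pi_i(T)$ be the expected fraction of data packets up to time $T$ that enter hub $i$. Under prior $0$, some $i$ has $\liminf_T\pi_i(T)\le2^{-\ell}$. The probability of entering a hub depends only on the chosen forwarding rule, so Step 3 gives the same inequality under prior $i$. By Fatou's lemma, it holds for some fixed network drawn from prior $i$. Since $k_T=o(T)$, the stretch is at least
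$$\frac{(1-2^{-\ell})/q}{\ell+1+1/p}\ge\frac{(1-2^{-\ell})\,\alpha}{1+(\ell+1)p}.\tag{3}$$
Let $p\to0$, then $\ell\to\infty$, and finally $\alpha\to\rho$. ∎

### B. From Small Rank to Small Factorization Norm

A bounded matrix of rank $m$ can have factorization norm of order $\sqrt m$. Passing from rank to norm in this way replaces $\log(m/d)$ by $\log m$, which is the loss we must avoid. We show that the norm is polynomial in $m/d$ on a submatrix that still contains a complete intersection problem on $\Omega(d)$ elements.

Let $\mathcal A$ and $\mathcal B$ be families of subsets of $[d]$. Say that $(\mathcal A,\mathcal B)$ *shatters* an ordered partition $(Y,Z,Z')$ of $[d]$, with empty parts allowed, if every $X\subseteq Y$ has sets $J_X\in\mathcal A$ and $S_X\in\mathcal B$ with
$$X\subseteq J_X\subseteq X\cup Z,\qquad X\subseteq S_X\subseteq X\cup Z'.$$
In that case,
$$J_X\cap S_{X'}=X\cap X'\qquad\text{for all }X,X'\subseteq Y.\tag{4}$$

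*Lemma 3* (**Shattering for disjoint pairs**). The number of disjoint pairs in $\mathcal A\times\mathcal B$ is at most the number of partitions shattered by $(\mathcal A,\mathcal B)$.

*Proof.* We use induction on the size of the ground set. If it is empty, both numbers are $1$ when both families are nonempty, and both are $0$ otherwise.

For the inductive step, let
$$\mathcal A_0=\{J\in\mathcal A:d\notin J\},\qquad \mathcal A_1=\{J\setminus\{d\}:J\in\mathcal A,\ d\in J\},$$
and define $\mathcal B_0,\mathcal B_1$ in the same way. Fix disjoint $J,S\subseteq[d-1]$, and put $a_i=\mathbf 1\{J\in\mathcal A_i\}$ and $b_i=\mathbf 1\{S\in\mathcal B_i\}$. The number of extensions of $(J,S)$ to a disjoint pair in $\mathcal A\times\mathcal B$ is
$$a_0b_0+a_1b_0+a_0b_1\le(a_0\vee a_1)b_0+a_0(b_0\vee b_1)+a_0a_1b_0b_1.$$
This is an equality if $a_0=0$ or $b_0=0$. Otherwise it reads $1+a_1+b_1\le2+a_1b_1$, which also holds.

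Sum over $(J,S)$. The three terms on the right count the disjoint pairs of
$$(\mathcal A_0\cup\mathcal A_1,\ \mathcal B_0),\qquad(\mathcal A_0,\ \mathcal B_0\cup\mathcal B_1),\qquad(\mathcal A_0\cap\mathcal A_1,\ \mathcal B_0\cap\mathcal B_1).$$
Apply the induction hypothesis to each pair of families. A partition of $[d-1]$ shattered by the first, second or third pair extends to one shattered by $(\mathcal A,\mathcal B)$ when $d$ is added to $Z$, $Z'$ or $Y$, respectively. The resulting partitions are all distinct. ∎

If no pair in $\mathcal A\times\mathcal B$ meets in exactly one element, every shattered partition has $Y=\emptyset$. The lemma then recovers the bound $2^d$ of [15].

*Lemma 4.* Let $G$ be indexed by the subsets of $[d]$, with entries in $[-1,1]$ and rank at most $Kd$, where $K\ge1$. There are a set $Y\subseteq[d]$ with $|Y|>d/6$ and sets $J_X,S_X$ satisfying (4) such that
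$$\gamma_2\Big(\big(G[J_X,S_{X'}]\big)_{X,X'\subseteq Y}\Big)\le C_1K^2,$$
where $C_1\ge1$ is an absolute constant.

*Proof.* The case $G=0$ is immediate. Otherwise write $G[J,S]=\langle x_J,y_S\rangle$ in $\mathbb R^r$, where $r$ is the rank. The set $B=\operatorname{conv}\{\pm x_J\}$ is a symmetric convex body, and every $y_S$ lies in $B^\circ$. Applying an invertible linear map to the $x_J$ and its inverse transpose to the $y_S$ leaves $G$ unchanged. We may therefore assume that $B$ satisfies Lemma 1.

Take $R=40C_0K$. Each of $B$ and $B^\circ$ is covered by at most $e^{d/40}$ balls of radius $R$. There are $3^d$ disjoint pairs $(J,S)$. Hence some ball from the first cover and some ball from the second contain $x_J$ and $y_S$, respectively, for at least $3^de^{-d/20}$ of these pairs. Let $\mathcal A$ and $\mathcal B$ consist of the sets whose vectors lie in these two balls.

By Hoeffding's inequality, at most $3^de^{-d/18}$ ordered partitions have $|Y|\le d/6$. Lemma 3 therefore gives a partition shattered by $(\mathcal A,\mathcal B)$ with $|Y|>d/6$.

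Fix $J_0\in\mathcal A$ and $S_0\in\mathcal B$. On $\mathcal A\times\mathcal B$,
$$G[J,S]=\langle x_J-x_{J_0},\,y_S-y_{S_0}\rangle+G[J,S_0]+G[J_0,S]-G[J_0,S_0].$$
The first term has factorization norm at most $4R^2$, and each of the others has norm at most $1$. The required submatrix thus has norm at most $4R^2+3\le C_1K^2$. ∎

### C. Proof of the Rank Bound

The next lemma is in the spirit of Razborov's argument [11]. We give a direct proof, because a loss polynomial in $\alpha$ would erase the gain from Lemma 4.

*Lemma 5.* Let $G$ be indexed by the subsets of a set $Y$ and have entries in $[0,1]$. Suppose that it satisfies the gap condition of Theorem 2 and that $\gamma_2(G)\le\Gamma$, where $\Gamma\ge1$. Then
$$\lfloor|Y|/3\rfloor\le4\alpha\ln^2(5\Gamma).$$

*Proof.* Assume $s=\lfloor|Y|/3\rfloor\ge1$ and choose $s$ disjoint triples in $Y$. Keep only the rows and columns whose sets consist of one element from each triple, and index them by $i,j\in[3]^s$. For complex $u$, put $\mu_u(a,b)=u/3$ if $a=b$ and $\mu_u(a,b)=(1-u)/6$ otherwise. Define
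$$\psi(u)=\sum_{i,j}G[i,j]\prod_{l=1}^s\mu_u(i_l,j_l)=\sum_{k=0}^s\binom sk u^k(1-u)^{s-k}\,\bar G_k,$$
where $\bar G_k$ is the average of the retained entries with intersection size $k$. Thus $0\le\psi\le1$ on $[0,1]$, and
$$\psi'(0)=s(\bar G_1-\bar G_0)\ge s/\alpha.$$

Let $1,\chi_1,\chi_2$ be a real orthonormal basis of functions on $[3]$ under the uniform law. With $\theta=(3u-1)/2$,
$$\mu_u(a,b)=\tfrac19\big(1+\theta\chi_1(a)\chi_1(b)+\theta\chi_2(a)\chi_2(b)\big).$$
Take an optimal factorization $G[i,j]=\langle x_i,y_j\rangle$, and expand $x$ and $y$ in the product basis. This gives
$$\psi(u)=\sum_{\sigma\in\{0,1,2\}^s}\theta^{|\sigma|}\langle\hat x(\sigma),\hat y(\sigma)\rangle,$$
where $|\sigma|$ is the number of nonzero coordinates. By Cauchy–Schwarz and Parseval, $|\psi(u)|\le\Gamma$ whenever $|\theta|\le1$.

Now substitute $w=\tanh^2z$ and $u=w/(2-w)$, so that $\theta=(2w-1)/(2-w)$. On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|w|\le1$, and hence $|\theta|\le1$. For real $z$ we have $u\in[0,1)$. The function $F(z)=\psi(u)-\psi(0)$ is therefore analytic on the strip, bounded there by $2\Gamma$, and bounded by $1$ on the real line. Near zero,
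$$F(z)=\beta z^2+O(z^4),\qquad\beta=\psi'(0)/2\ge s/(2\alpha).$$

Put $L=\ln(5\Gamma)$ and $\xi=4L/\pi$. Integrate $F(z)/(z^2\sin\xi z)$ around the rectangle with sides $\operatorname{Im}z=\pm\pi/4$ and $\operatorname{Re}z=\pm(M+\frac12)\pi/\xi$, and let the integer $M$ tend to infinity.

On the vertical sides $|\sin\xi z|\ge1$, so their contribution vanishes. On the horizontal sides $|\sin\xi z|\ge\sinh L\ge2\Gamma$, so each contributes at most $\int_{\mathbb R}(x^2+\pi^2/16)^{-1}dx=4$ in absolute value.

The residue at $0$ is $\beta/\xi$. For $k\ne0$, the residue at $k\pi/\xi$ has absolute value at most $\xi/(k\pi)^2$. These bounds sum to $\xi/3$. The residue theorem gives $\beta/\xi\le\xi/3+4/\pi$. Since $L\ge\ln5$,
$$\frac s{2\alpha}\le\beta\le\frac{16L^2}{3\pi^2}+\frac{16L}{\pi^2}\le2L^2.\qquad∎$$

*Proof of Theorem 2.* By (4), the submatrix from Lemma 4 inherits the gap condition. Lemma 5 gives
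$$\lfloor d/18\rfloor\le4\alpha\ln^2(5C_1K^2).$$
This proves the theorem for $d\ge18$. For smaller $d$, it follows from $\alpha\ge1$ after decreasing $c$. ∎

### D. Matching Counters

*Lemma 6.* There is an absolute constant $C_2>0$ such that, for every integer $1\le b\le d$, some family of at most $d\,2^{C_2\sqrt b}$ hyperlink counters has distortion at most $5\lceil d/b\rceil$.

*Proof.* Let $r=\lceil\sqrt b\rceil$, let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and put
$$\Pi(y)=1-\frac{\mathsf T_r(1+2(1-y)/b)}{\mathsf T_r(1+2/b)}.$$
The denominator is at least $1+2r^2/b\ge3$. Hence $\Pi(0)=0$ and $\Pi\in[2/3,4/3]$ on $[1,b]$. On $\{0,1\}^b$, write
$$\Pi(x_1+\dots+x_b)=\sum_{1\le|U|\le r}a_{|U|}\,x^U,\qquad x^U=\prod_{j\in U}x_j.$$

For independent Bernoulli$(u)$ coordinates, the mean of this function is $\sum_ka_k\binom bku^k$. This polynomial has degree at most $r$ and is bounded by $4/3$ on $[0,1]$. Bernstein's growth inequality bounds it by $\frac43\,7^r$ on $|u|=1$. Cauchy's estimate then gives
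$$W:=\sum_k|a_k|\binom bk\le2r\,7^r.$$

Sample $\lceil18W^2(b+1)\rceil$ sets independently, choosing $U$ with probability $|a_{|U|}|/W$. Average the corresponding functions $W\operatorname{sgn}(a_{|U|})x^U$. By Hoeffding's inequality, the error at a given point exceeds $1/3$ with probability at most $2e^{-(b+1)}$. Some sample therefore has error at most $1/3$ at all $2^b$ points.

Multiply that average by $3/5$ and call the result $f$. It has degree at most $r$ and $2^{O(\sqrt b)}$ monomials. It vanishes at $0$ and lies in $[1/5,1]$ at every other point of $\{0,1\}^b$.

Split $[d]$ into $\lceil d/b\rceil$ blocks of size at most $b$. On each block, evaluate $f$ at the indicator vector of $J\cap S$, padded with zeros if necessary. Let $g_J(S)$ be the average over the blocks. Then (1) holds with $\alpha=5\lceil d/b\rceil$.

Each monomial contributes a multiple of $\mathbf 1\{U\subseteq J\}\,\mathbf 1\{U\subseteq S\}$, and
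$$\mathbf 1\{U\subseteq S\}=\sum_{\emptyset\ne U'\subseteq U}(-1)^{|U'|+1}h_{U'}(S).$$
Thus $2^r$ hyperlink counters per monomial and block suffice for all $J$ at once. ∎

### E. The Trade-off and Its Consequences

*Proof of Theorem 1.* By Lemma 2, it suffices to study distortion. Suppose that $\Phi$ has $m$ counters and finite distortion $\rho$, and put $G[J,S]=g_J(S)$. This matrix vanishes on disjoint pairs and lies in $[1/\rho,1]$ elsewhere. Its rows lie in $\{g\in V:g(\emptyset)=0\}$, so its rank is at most $m$.

(a) The rows and columns indexed by singletons form a nonsingular diagonal matrix. Finite distortion therefore requires $m\ge d$.

(b) The lower bound follows from $\rho\ge1$ and Theorem 2 with $K=m/d$.

For the upper bound, first suppose $K<2^{C_2}$. The $d$ single-link counters, with $g_J(S)=|J\cap S|/d$, have distortion at most $d$, which suffices. Otherwise apply Lemma 6 with $b=\min\{d,\lfloor(\log K/C_2)^2\rfloor\}$.

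(c) By Lemma 2, sublinear regret on every network forces $\rho=1$. Then $G=(h_J(S))_{J,S}$ is the all-ones matrix minus the invertible matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^{\otimes d}$. Its rank is at least $2^d-1$.

Conversely, the $2^d-1$ hyperlink counters have distortion $1$. Since (2) holds for every $\delta$, Algorithm 1 then has regret $o(T)$. ∎

*Remark.* Part (b) remains true if different nodes use different counters, chosen deterministically from the graph. Take $\ell=1$ in the proof of Lemma 2, which fixes a graph with $d+4$ nodes. Run the argument with the union of the two hubs' families, which has at most $2m$ counters. By (3), the stretch is at least half the distortion of this union.

Theorem 2 also determines the approximate rank of set intersection, and hence of disjointness, for small advantage.

*Corollary.* There is an absolute constant $C_3$ such that, for $C_3/d\le\eta\le1/20$, the least rank of a matrix entrywise within $1/2-\eta$ of $(h_J(S))_{J,S}$ is
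$$d\cdot2^{\Theta(\sqrt{\eta d})}.$$

*Proof.* Given such a matrix, add $1/2$ to every entry and divide by $2$. The rank grows by at most one, the entries lie in $[0,1]$, and the gap condition holds with $\alpha=1/\eta$. For large enough $C_3$, Theorem 2 gives the lower bound.

For the upper bound, apply Lemma 6 with $b=\lceil20\eta d\rceil$. The distortion is at most $1/(2\eta)$, so the matrix with entries $1/2-\eta+g_J(S)$ has the required accuracy and rank. ∎

These results locate the two regimes of [4] on one curve. With $d$ link counters, as suggested by the independence assumption, correlated links force stretch $\Theta(d)$. Any $O(d)$ counters leave this order unchanged. With $d\log d$ counters the optimal stretch is $\Theta(d/(\log\log d)^2)$, and with $d^2$ counters it is $\Theta(d/\log^2d)$. Bounded stretch first becomes possible at $2^{\Theta(\sqrt d)}$ counters, and sublinear regret at $2^d-1$.

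## VI. Conclusion and Future Work

For DSEE policies that route from fixed additive counters of dummy-packet receptions, $K\ge1$ counters per link give optimal worst-case stretch $\Theta(1+d/\log^2(2K))$ under arbitrary link correlation. Within this class, the exponential number of statistics in [4] is necessary for sublinear regret. A constant number of extra statistics per link gains only a constant factor in stretch.

Substantially better guarantees with few counters must therefore restrict the correlations or change the measurement architecture. One open question is the trade-off when the counters may be chosen again a bounded number of times. Another is the trade-off when the correlations come from a small number of interferers. Our hard networks are worst-case constructions, and we do not claim that they are typical of deployments.
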